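\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Propn}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Em}{\mathsf E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\ }

\title{Keeping the edge on quantization:\\ optimal one-bit compressive sensing with Fourier-type matrices and no dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit compressive sensing estimates the direction of a $k$-sparse signal in $\R^n$ from the signs of $m$ linear measurements. The optimal error, of order $k/m$, is attained with Gaussian matrices. With Fourier-type matrices, some signals cannot be estimated at all, and the usual remedy is to add a random dithering before quantization. We prove that typical signals need no such remedy. Fix a matrix with bounded entries, orthogonal rows and the restricted isometry property, whose matrix of squared entries has a spectral gap. Partial DCT and Hadamard matrices are examples. For all but a fraction $1/n$ of the $k$-sparse signals, one projected back projection followed by one linear program achieves error $k/m$ from the undithered signs, up to logarithmic factors, provided $k$ exceeds a power of $\log n$. No matrix, dithering or decoder achieves a better rate. Without the spectral gap, even typical signals can suffer an error floor.
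\end{abstract}

\section{Introduction}\label{sec:intro}

Compressive sensing (CS) estimates a $k$-sparse signal $x\in\R^n$ from $m\le n$ measurements $\Phi x$. The standard requirement on $\Phi$ is the restricted isometry property (RIP). It is met by Gaussian matrices, and also by random selections of rows of the Fourier, discrete cosine (DCT) or Hadamard matrices \cite{FR}. The latter are the ones that many instruments implement.

An instrument must also quantize. The simplest quantizer is a comparator, which gives the one-bit model \cite{BB}
\begin{equation}\label{eq:model}
y=\sign(\Phi x)\in\{\pm1\}^m,\qquad \sign(0):=1 .
\end{equation}
Only the direction of $x$ can be estimated. The best possible error is of order $k/m$, and Gaussian matrices attain it up to logarithms \cite{JLBB,MM}. For Bernoulli or Fourier matrices, however, some distant sparse signals share the same signs for every $m$ \cite{PV,FXVJ}.

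Xu, Schellekens and Jacques \cite{XSJ,XJ} removed this obstacle for the uniform quantizer by adding a random \emph{dithering} to $\Phi x$. They showed that the projected back projection (PBP) then has error $O(m^{-1/2})$ for RIP matrices. They consider the dithering necessary, and illustrate this with an experiment: for random sparse signals and an undithered partial DCT matrix, the PBP error stops decreasing, most visibly at the coarsest resolution. They also ask whether a consistent decoder initialized by PBP can reach the rate $1/m$.

The counterexamples involve special signals, and the experiment involves a special decoder. They leave open whether a \emph{typical} signal needs dithering under coarse quantization.

\myparagraph{Contributions:}
We show that it does not, even with one bit per measurement. For a fixed matrix $\Phi$ in the class described below, and for a signal drawn as in that experiment, we compute in polynomial time from \eqref{eq:model} an estimate $\hat x$ such that, with high probability,
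\[
d(\hat x,x):=\Big\|\frac{\hat x}{\|\hat x\|}-\frac{x}{\|x\|}\Big\|\ \le\ \mathrm{polylog}(n)\,\frac km ,
\]
provided $k\ge\mathrm{polylog}(n)$ (Theorem~\ref{thm:main}). The sensor uses no randomness. The decoder is PBP followed by a linear program enforcing consistency. The same bound holds for the undithered quantizer $\delta\lfloor\cdot/\delta\rfloor$ of \cite{XSJ} at every resolution $\delta$, since its output reveals the signs.

The rate is optimal up to logarithms among all one-bit schemes with fixed or independently drawn thresholds. We also identify a condition on $\Phi$ which the RIP does not capture: the matrix of its squared entries should have a spectral gap. An example without a gap has an error floor $c/\sqrt k$ for typical signals and every decoder.

\myparagraph{Prerequisites and Assumptions:}
Let $a_i$ and $\phi_j$ be the rows and columns of $\Phi\in\R^{m\times n}$, and let $\odot$ be the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Write $\U_s$ for the set of $s$-sparse vectors of norm at most one. We say that $\Phi$ is RIP$(s,\epsilon)$ if $|\frac1m\|\Phi u\|^2-\|u\|^2|\le\epsilon$ on $\U_s$. We assume
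\begin{equation}\label{eq:class}
|\Phi_{ij}|\le\mu,\qquad \Phi\Phi^\top=n\,\Id,\qquad
\gamma:=1-\frac{\|\Xi\|}{\sqrt{mn}}>0,\quad\text{where }\ \Xi:=\Phi\odot\Phi-\mathbf 1\mathbf 1^\top .
\end{equation}
When all columns have norm $\sqrt m$, $\gamma$ is the gap between the first two singular values of $\Phi\odot\Phi/\sqrt{mn}$. Any selection of rows of a Hadamard matrix has $\gamma=1$. For the DCT-II, a nonconstant row is $(\sqrt2\cos(\pi\omega(j+\frac12)/n))_j$, and the corresponding row of $\Xi$ is $(\cos(2\pi\omega(j+\frac12)/n))_j$. The constant row gives a zero row of $\Xi$. Comparison with the Fourier matrix shows that $\|\Xi\|\le\sqrt n$, so $\gamma\ge1-m^{-1/2}$.

A \emph{generic $k$-sparse signal} has a uniformly random support $S$ of size $k$, and $x_S=g/\sqrt k$ with $g$ an independent standard Gaussian vector in $\R^k$. Its direction is uniformly distributed over the $k$-sparse unit vectors.

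We put $\ell=\log n$. The positive constants $C,c$ depend at most on $\mu$ and may change from line to line.

\myparagraph{Paper organization:}
Sec.~\ref{sec:det} defines the decoder and bounds its error under four deterministic conditions. Sec.~\ref{sec:decay} proves that generic signals satisfy them. Sec.~\ref{sec:opt} gives the lower bound and examines the assumptions.

\myparagraph{Related works:}
Efficient decoders reach the rate $k/m$ for Gaussian matrices \cite{MM} and for dithered sub-Gaussian ones \cite{CY}. Without dithering, Ai et al.\ \cite{ALPV} treat i.i.d.\ sub-Gaussian entries, with an error term $\|x\|_\infty^{1/4}$ that does not decay with $m$. Theirs is the closest earlier result in spirit, since it shows that the counterexamples are atypical. Error floors for undithered linear reconstruction are studied in \cite{MY}. Guarantees for structured matrices use random circulant generators \cite{DJR,DM}, dithering \cite{XSJ,XJ,DM}, or noise shaping \cite{HS}. Random supports are classical in linear CS \cite{Tr08}. Gaussian signals are also known to make subsampled Hadamard matrices behave like Haar matrices in linearized message passing, for proportional dimensions \cite{DB}. We know of no earlier result giving the rate $k/m$ for \eqref{eq:model} with a Fourier-type matrix.

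Our proof borrows several ideas. PBP and the limited projection distortion (LPD) property come from \cite{XSJ,XJ}. The role of measurements near a threshold is familiar in consistent reconstruction \cite{RG}. Leaving an estimated support unpenalized is due to Vaswani and Lu \cite{VL}. Moment bounds in terms of Hermite rank go back to Taqqu \cite{Ta}, and our multiscale nets follow \cite{RV,HR}.

\section{Reconstruction error of consistent PBP}\label{sec:det}

Let $\bar S$ index the $k$ largest entries in magnitude of $\Phi^\top y$. The decoder computes the PBP estimate
\[
\bar x:=\sqrt{\tfrac\pi2}\,\tfrac1m(\Phi^\top y)_{\bar S},
\]
extended by zero outside $\bar S$, and then any solution of the linear program
\begin{equation}\label{eq:LP}
\hat x\in\arg\min_{u\in\R^n}\|u_{\bar S^c}\|_1\quad\text{s.t.}\quad \scp{\bar x}{u}=1,\quad y_i\scp{a_i}{u}\ge0\ \ \text{for all }i .
\end{equation}

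A measurement close to the threshold, or \emph{edge}, imposes a tight one-sided constraint on the error. We use these constraints through an LPD property. It is required only at a sparsity level $s=\lceil k/p\rceil$ well below $k$, for an integer $p$. This matters, because the edge measurements can fail to be injective on $k$-sparse vectors (Sec.~\ref{sec:opt}.D).

Let $\|h\|_{(s)}=\max_{v\in\U_s}\scp vh$. Let $\|h\|_*$ be the infimum of $\sum_j\|h^j\|$ over all decompositions of $h$ into $s$-sparse vectors $h^j$. Cutting $h$ into blocks of $s$ entries, sorted by magnitude, gives
\begin{equation}\label{eq:atomic}
\|h\|\le\|h\|_*\le\|h\|_{(s)}+\|h\|_1/\sqrt s,\qquad\text{and}\qquad \|h\|_*\le\sqrt p\,\|h\|\ \text{ if $h$ is $k$-sparse.}
\end{equation}

\begin{Thm}[Deterministic error bound]\label{thm:det}
Let $x$ have support $S$ of size $k$ and $\frac12\le\|x\|\le2$. Let $\tau>0$, $0<\gamma\le1$, and $p\ge(C/\gamma)^4$ with $C$ large enough. Suppose that there are a symmetric matrix $G$ and a map $\Em:\U_s\to\R^m$ with the following properties.
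\begin{enumerate}
\item[(H1)] $\|\bar x-x\|\le p^{-2}$ and $|S\setminus\bar S|\le s$.
\item[(H2)] (Edge LPD.) For all $u,v\in\U_s$ and all $i$, we have $y_i\Em(v)_i\le0$ and
\[
\tfrac1m|\scp{\Em(v)}{\Phi x}|\le\tau,\qquad \big|\tfrac1m\scp{\Em(v)}{\Phi u}-\scp v{u+Gu}\big|\le p^{-5/4}.
\]
\item[(H3)] For all $u,v\in\U_s$, $|\scp v{Gu}|\le p^{-1/5}$ and $\|(Gv)_S\|\le p^{-1/5}$.
\item[(H4)] If $u$ is supported in $S$ and $|\scp xu|\le\frac\gamma4\|u\|$, then $\scp u{u+Gu}\ge\frac\gamma4\|u\|^2$.
\end{enumerate}
Then \eqref{eq:LP} is feasible, and every solution satisfies $d(\hat x,x)\le C\sqrt p\,\tau/\gamma$.
\end{Thm}

\begin{proof}
By (H1), $\kappa:=\scp{\bar x}x>0$, so $x/\kappa$ is feasible. Put
\[
h=\kappa\hat x-x,\qquad A=\|h_S\|,\qquad H=\|h\|_{(s)} .
\]
Then $\scp{\bar x}h=0$ and $\|(x+h)_{\bar S^c}\|_1\le\|x_{\bar S^c}\|_1$. The last inequality gives $\|h_{(S\cup\bar S)^c}\|_1\le\|h_{S\setminus\bar S}\|_1$. As $|\bar S\setminus S|=|S\setminus\bar S|\le s$, we get $\|h_{S^c}\|_1\le2\sqrt sH$. By \eqref{eq:atomic},
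\[
\|h_{S^c}\|_*\le3H,\qquad \|h\|_*\le\sqrt pA+3H .
\]

For $v\in\U_s$, consistency and the sign condition in (H2) give $\scp{\Em(v)}{\Phi(x+h)}\le0$. Hence $\frac1m\scp{\Em(v)}{\Phi h}\le\tau$. Decomposing first $h$ and then $v$ into $s$-sparse pieces, we obtain
\begin{equation}\label{eq:master}
\scp v{h+Gh}\le\|v\|_*\big(\tau+p^{-5/4}(\sqrt pA+3H)\big)\qquad\text{for every }v\in\R^n .
\end{equation}

Take $v\in\U_s$ with $\scp vh=H$. By (H3), $|\scp v{Gh}|\le p^{-1/5}(A+3H)$. So \eqref{eq:master} yields
\begin{equation}\label{eq:H}
H\le2\tau+4p^{-1/5}A .
\end{equation}
If $A\le\tau$, then $\|h\|\le A+3H\le C\tau$. Otherwise $H\le3A$, and
\[
|\scp x{h_S}|=|\scp{x-\bar x}h|\le10p^{-2}A\le\gamma A/4 .
\]
Take $v=h_S$ in \eqref{eq:master}. Use (H4), and the bound $|\scp{h_S}{Gh_{S^c}}|\le3p^{-1/5}AH$ from (H3). After division by $A$ and substitution of \eqref{eq:H},
\[
\tfrac\gamma4A\le\sqrt p\,\tau+p^{-1/4}A+3(p^{-3/4}+p^{-1/5})H\le C\sqrt p\,\tau+Cp^{-1/4}A .
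\]
The last term is absorbed on the left. In both cases $\|h\|\le C\sqrt p\,\tau/\gamma$, and $d(\hat x,x)\le2\|h\|/\|x\|$.
\end{proof}

\section{Error Decay Analysis without Dithering}\label{sec:decay}

\begin{Thm}[Main result]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every $\mu\ge1$ and $n\ge n_0(\mu)$. Let $\Phi$ satisfy \eqref{eq:class}, and put $L=\lceil\gamma^{-1}\log n\rceil^{C_0}$. Assume that $L\le k\le m/L$ and that $\Phi$ is RIP$(2k,1/L)$. If $x$ is a generic $k$-sparse signal and $y=\sign(\Phi x)$, then, with probability at least $1-1/n$, the program \eqref{eq:LP} is feasible and all its solutions satisfy
\[
d(\hat x,x)\le L\,\frac km .
\]
\end{Thm}

We make no attempt to optimize $C_0$. Throughout the proof,
\[
p=\lceil\ell/\gamma\rceil^{100},\qquad L=p^{100},\qquad s=\lceil k/p\rceil .
\]
Thus $k$ and $m/k$ are both at least $p^{100}$. Constants are absorbed by taking $n$ large. An event is \emph{likely} if it fails with probability at most $Cn^{-5}$. We use the following known facts, for matrices of dimensions at most $n$.

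\begin{enumerate}
\item[(T1)] \emph{Sampling rows.} Let $W$ have $N$ rows, entries bounded by $\mu$, and $W^\top W=N\Id$. Let $1/n\le\epsilon\le1$. A sample of $r\ge C\epsilon^{-2}q\ell^4$ rows, drawn without replacement, is RIP$(q,\epsilon)$ with probability at least $1-n^{-7}$.

Indeed, with replacement the RIP constant $\Delta$ is at most $\epsilon/2$ except with probability $n^{-10}$ \cite[Thm.~12.32]{FR}, and $\Delta\le2\mu^2n$ always. Now $(\Delta-\epsilon/2)_+$ is a convex function of the sum of the outer products of the sampled rows. So its mean does not increase when we sample without replacement \cite{GN}, and Markov's inequality applies.

\item[(T2)] \emph{Matrix Chernoff} \cite{Tr12,Tr11}. Consider positive semidefinite matrices of norm at most $V$, either independent or drawn without replacement from a finite family. Suppose that the mean of their sum has norm at most $U$. For $0<\eta\le1$, the sum has norm at most $(1+\eta)U+C\ell V/\eta$, except with probability $n^{-10}$.

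\item[(T3)] \emph{Gaussian concentration} \cite{FR}. A $\lambda$-Lipschitz function of $g$ exceeds its mean by $\lambda t$ with probability at most $e^{-t^2/2}$.

\item[(T4)] \emph{Matrix-valued functions.} Let $F(g)$ be a smooth function with values in the symmetric $k\times k$ matrices, and with derivatives of polynomial growth. For $r\ge\max(2,\log k)$,
\[
(\E\|F-\E F\|^r)^{1/r}\le C\sqrt r\,(\E\varsigma^r)^{1/r},\qquad \varsigma:=\Big\|\sum_j(\partial_jF)^2\Big\|^{1/2}.
\]
This is Pisier's inequality \cite[Thm.~2.2]{Pi} followed by the bound for matrix Gaussian series \cite[Thm.~4.1]{Tr12}.
\end{enumerate}

\myparagraph{A. Typical supports:}
Let $B=\Phi_S$, with rows $b_i\in\R^k$. Let $D_i$ be the diagonal part of $b_ib_i^\top$, and $B_I$ the submatrix of rows indexed by $I$. The RIP gives $\|B\|^2\le2m$. The first property below is a RIP for the \emph{transpose} of $B$. It is what replaces the dithering.

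\begin{Propn}\label{prop:supp}
The following events are likely.
\begin{enumerate}
\item[(S1)] $\|\frac1kB_IB_I^\top-\Id\|\le\sqrt{|I|\ell^5/k}$ for all $I\subset[m]$ with $1\le|I|\le k/\ell^5$.
\item[(S2)] $\|\frac1m\sum_i\lambda_i(b_ib_i^\top-D_i)\|_F^2\le p^{-10}k\|\lambda\|^2/m$ for all $\lambda\in\R^m$.
\item[(S3)] $\|\Xi\diag(x)\|\le(1-\gamma/2)\sqrt m$.
\end{enumerate}
\end{Propn}

\begin{proof}
For (S1), apply (T1) to $W=\Phi^\top$, with $r=k$ and $\epsilon=\sqrt{q\ell^5/k}$, and take a union bound over $q$.

For (S2), the Gram matrix of the $m$ matrices $b_ib_i^\top-D_i$ is
\[
\Gamma=\sum_{j\ne j'\in S}X_{jj'},\qquad X_{jj'}=(\phi_j\odot\phi_{j'})(\phi_j\odot\phi_{j'})^\top\succeq0 .
\]
Split $S$ at random into $S_1,S_2$ of sizes $\lfloor k/2\rfloor,\lceil k/2\rceil$, and let $\Gamma'$ be the sum over $S_1\times S_2$. Each ordered pair falls in $S_1\times S_2$ with probability at least $1/4$. So $\|\Gamma\|\le4\E[\|\Gamma'\|\mid S]$.

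Given $S_1$, the matrix $\Gamma'$ is a sum, without replacement over $j'\notin S_1$, of
\[
Y_{j'}=\diag(\phi_{j'})\Phi_{S_1}\Phi_{S_1}^\top\diag(\phi_{j'}).
\]
We have $\|Y_{j'}\|\le2\mu^2m$ and $\sum_{j'\le n}Y_{j'}=(\Phi_{S_1}\Phi_{S_1}^\top)\odot(n\Id)\preceq n\mu^2k\,\Id$. By (T2), $\|\Gamma'\|\le C(k^2+m\ell)$ except with probability $n^{-10}$. Also $\|\Gamma'\|\le2\mu^2n^2$ always. By Markov's inequality, it is therefore likely that $\|\Gamma\|\le C(k^2+m\ell)\le p^{-10}km$. This is (S2).

For (S3), let $\zeta_j$ be the columns of $\Xi$, so that $\|\zeta_j\|^2\le\mu^4m$. Apply (T2) with $\eta=\gamma/4$ to $\frac1k\sum_{j\in S}\zeta_j\zeta_j^\top$, whose mean has norm $(1-\gamma)^2m$. Apply it again, given $S$, to $\frac1k\sum_{j\in S}\min(g_j^2,30\ell)\zeta_j\zeta_j^\top$. The truncation is likely to have no effect. We obtain
\[
\tfrac1m\|\Xi\diag(x)\|^2\le(1+\gamma/4)^2(1-\gamma)^2+C\ell^2/(k\gamma)\le(1-\gamma/2)^2.\qedhere
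\]
\end{proof}

From now on we fix $S$ satisfying (S1) and (S2), so that only $g$ is random. We identify vectors supported in $S$ with vectors of $\R^k$ when convenient. Put
\[
\sigma_i=\|b_i\|/\sqrt k,\qquad Z_i=\scp{a_i}x/\sigma_i,\qquad \rho=\sqrt{2\ell^5/k}.
\]
The $Z_i$ are jointly Gaussian with unit variances. Let $R$ be their correlation matrix. By (S1), for $i\ne i'$ and $|I|\le k/\ell^5$,
\begin{equation}\label{eq:corr}
|\sigma_i^2-1|\le\rho,\qquad|\scp{b_i}{b_{i'}}|\le k\rho,\qquad \|R_{II}-\Id\|\le3\sqrt{|I|\ell^5/k}.
\end{equation}

\myparagraph{B. The signal as a partial dithering:}
The $m$ variables $Z_i$ have only $k$ degrees of freedom. We show that they nevertheless obey a Bernstein inequality, up to moments of order almost $k$.

Let $Z$ be a standard normal variable, $\varphi$ its density, and $\He_j$ the monic Hermite polynomials. For $0\le d\le6$ and $M\ge1$, say that $f:\R\to\R$ is of \emph{class} $(d,M)$ if
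\[
|f|\le M,\qquad\sup_t\int_t^{t+1}|f|\le1,\qquad\E f(Z)\He_j(Z)=0\quad(0\le j<d).
\]

\begin{Lem}\label{lem:mom}
Let $q$ be even and $0<\beta\le\frac12$. Suppose that $\|R_{II}-\Id\|\le\beta^2$ whenever $|I|\le q$. For $f$ of class $(d,M)$ and $c\in\R^m$,
\[
\Big\|\sum_ic_if(Z_i)\Big\|_{L^q}\le C\Lambda,\qquad\Lambda:=\beta^d\|c\|_1+\sqrt{qM}\,\|c\|+qM\|c\|_\infty .
\]
\end{Lem}

\begin{proof}
Define
\[
T_tf(w)=\int f(z)K_t(z,w)\,dz,\qquad K_t(z,w)=\frac1{\sqrt{1-t^2}}\,\varphi\Big(\frac{z-tw}{\sqrt{1-t^2}}\Big).
\]
For $0\le t\le\frac12$ and $j\le6$, differentiation gives $|\partial_t^jK_t|\le C(1+|w|)^je^{-(z-tw)^2/4}$. By Mehler's formula, $\partial_t^jK_t=\He_j(w)\He_j(z)\varphi(z)$ at $t=0$. So the derivatives of $t\mapsto T_tf(w)$ of order less than $d$ vanish at $0$. Taylor's formula and the bound on the local integrals of $|f|$ give
\[
|T_\beta f(w)|\le C\beta^de^{w^2/8},\qquad |T_\beta(f^r)(w)|\le CM^{r-1}\quad(r\ge2).
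\]

For $|I|\le q$, the vector $Z_I$ has the law of $\beta Y+\sqrt{1-\beta^2}\,Y'$. Here $Y'$ is standard Gaussian, and $Y$ is an independent centered Gaussian vector with covariance $\Id+\beta^{-2}(R_{II}-\Id)$. This covariance lies between $0$ and $2\Id$, so $\E e^{\|Y\|^2/8}\le2^{|I|/2}$. Conditioning on $Y$, we get, for all integers $r_i\ge1$,
\[
\Big|\E\prod_{i\in I}f(Z_i)^{r_i}\Big|\le\prod_{i\in I}\omega_{r_i},\qquad\omega_1=C\beta^d,\quad\omega_r=CM^{r-1}\ \ (r\ge2).
\]
Expand the $q$th power and put $\lambda=q/\Lambda$, so that $\lambda M\|c\|_\infty\le1$. Then
\begin{align*}
\E\Big(\sum_ic_if(Z_i)\Big)^q&\le\frac{q!}{\lambda^q}\prod_i\Big(1+\sum_{r\ge1}\frac{\omega_r(\lambda|c_i|)^r}{r!}\Big)\\
&\le\Lambda^q\exp\big(C\lambda\beta^d\|c\|_1+C\lambda^2M\|c\|^2\big)\le\Lambda^qe^{Cq}.\qedhere
\end{align*}
\end{proof}

\begin{Propn}[LPD at low sparsity]\label{prop:lpd}
Let $P\in\{p,p^{12}\}$ and $s'=\lceil k/P\rceil$. Let $f$ be of class $(d,M)$ with $M\le m/(kP^6)$. Let $\psi_1,\psi_2$ be $1$-Lipschitz, with $|\psi_1(0)|,|\psi_2(0)|\le1$. It is likely that
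\[
\sup_{u,v\in\U_{s'}}\Big|\frac1m\sum_if(Z_i)\,\psi_1(\scp{a_i}u)\,\psi_2(\scp{a_i}v)\Big|\le C\ell^{10}P^{-d/4}.
\]
\end{Propn}

\begin{proof}
\emph{Nets.} For $n^{-2}\le t\le C\sqrt{s'}$, there is a $t$-net $\mathcal N_t\subset\U_{s'}$ for the seminorm $\|\Phi\cdot\|_\infty$ such that
\[
\log|\mathcal N_t|\le Cs'\ell\min(1,\ell/t^2).
\]
The bound $Cs'\ell$ is the volume bound on each support. The other is Maurey's bound. A vector with $\|v\|_1\le\sqrt{s'}$ is the mean of a random element of $\{0,\pm\sqrt{s'}e_j\}$. By Hoeffding's inequality, some average of $\lceil Cs'\ell/t^2\rceil$ such elements is within $t/2$ of $v$. Moving the centers into $\U_{s'}$ at most doubles the radius.

\emph{Scales.} Let $\theta$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be affine in between. For $w\in\R^2$, put $\theta_0(w)=\theta(\|w\|_\infty)$ and $\theta_j(w)=\theta(2^{-j}\|w\|_\infty)-\theta(2^{1-j}\|w\|_\infty)$ for $j\ge1$. Let $\Theta_j(w)=\theta_j(w)\psi_1(w_1)\psi_2(w_2)$. Then $|\Theta_j|\le C4^j$, and $\Theta_j$ is $C2^j$-Lipschitz. For $j\ge1$, it vanishes when $\|w\|_\infty\le2^{j-1}$.

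The points $w^i=(\scp{a_i}u,\scp{a_i}v)$ satisfy $\|w^i\|_\infty\le\mu\sqrt{s'}$. So the sum to be bounded is $\frac1m\sum_j\sum_if(Z_i)\Theta_j(w^i)$, over $0\le j\le\lceil\log_2(\mu\sqrt{s'})\rceil$.

Fix $j$ and put $\eta=P^{-3/2}$. Approximate $u,v$ by $u',v'\in\mathcal N_{\eta2^j}$, with corresponding points $w'^i$. Let $I=\{i:\|w'^i\|_\infty\ge2^{j-2}\}$ if $j\ge1$, and $I=[m]$ if $j=0$. The RIP gives $|I|\le Cm4^{-j}$. Both $\Theta_j(w^i)$ and $\Theta_j(w'^i)$ vanish for $i\notin I$. Hence
\[
\Big|\sum_if(Z_i)\Theta_j(w^i)\Big|\le\Big|\sum_{i\in I}f(Z_i)\Theta_j(w'^i)\Big|+C\eta\sum_{i\in I}4^j|f(Z_i)| .
\]
The two sums on the right depend only on $(u',v')$. Their coefficient vectors satisfy $\|c\|_1\le Cm$, $\|c\|^2\le C4^jm$ and $\|c\|_\infty\le C4^j$. Note that $|f|$ is of class $(0,M)$.

Let $q$ be the least even integer above $2\log|\mathcal N_{\eta2^j}|+10\ell$. Then $q\le Cs'\ell$, so by \eqref{eq:corr} Lemma~\ref{lem:mom} applies with $\beta^2=C\ell^3P^{-1/2}$. Moreover $4^jq\le Cs'\ell^2/\eta^2$, so $4^jqM/m\le C\ell^2P^{-4}$. By Markov's inequality and a union bound, scale $j$ contributes at most
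\[
C(\beta^d+\ell P^{-2}+\eta)\le C\ell^9P^{-d/4}
\]
for all $u,v$, except with probability $2n^{-10}$. There are at most $C\ell$ scales.
\end{proof}

\myparagraph{C. The PBP estimate:}
We prove that (H1) is likely. Let $\mathrm{cl}(t)=\max(-\ell,\min(t,\ell))$ and $\alpha=1/\mathbb P(|Z|\le\ell)$. Put $f=\sqrt{\pi/2}\,\sign-\alpha\,\mathrm{cl}$. This function is odd almost everywhere, and Gaussian integration by parts gives $\E Zf(Z)=0$. So $f/(3\ell)$ is of class $(3,1)$.

It is likely that $\max_i|Z_i|\le\ell$ and $\frac12\le\|x\|\le2$. In that case,
\[
\sqrt{\pi/2}\;y_i=\scp{a_i}x+f(Z_i)+e_i,\qquad|e_i|\le C\ell\rho .
\]
Apply Prop.~\ref{prop:lpd} with $P=p^{12}$, $\psi_1=1$ and $\psi_2(t)=t$. A vector in $\U_{2k}$ splits into $s'$-sparse pieces whose norms sum to at most $\sqrt{2P}$. With $z=\sqrt{\pi/2}\,\frac1m\Phi^\top y$ and $T=S\cup\bar S$, the RIP then gives
\[
\|(z-x)_T\|\le C\ell^{11}P^{-3/4}\sqrt{P}+C\ell\rho+2/L\le\tfrac12p^{-2}.
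\]
As in \cite{XSJ}, $\bar x$ is a best $k$-term approximation of $z_T$. So $\|\bar x-x\|\le2\|(z-x)_T\|\le p^{-2}$.

By the Chernoff bound, it is likely that at most $k/(2p)$ entries of $g$ have $|g_j|\le1/(4p)$. Since $\|x_{S\setminus\bar S}\|\le p^{-2}$, at most $16k/p^2$ of the other indices of $S$ lie outside $\bar S$. Hence $|S\setminus\bar S|\le s$.

\myparagraph{D. The edge map:}
We now construct $\Em$ and $G$ and prove that (H2) is likely. Put
\[
\nu=\frac{kp^7}m,\qquad w^+=\frac{1_{(-\nu,0)}}{\mathbb P(0<Z<\nu)},\qquad w^-=\frac{1_{(0,\nu)}}{\mathbb P(0<Z<\nu)},
\]
and, with $t_\pm=\max(\pm t,0)$,
\[
\Em(v)_i=w^+(Z_i)\scp{a_i}v_+-w^-(Z_i)\scp{a_i}v_- .
\]
Then $y_i\Em(v)_i\le0$, and $|\scp{\Em(v)}{\Phi x}|\le2\nu\|\Em(v)\|_1$.

The weights $w^\pm$ have mean one, but their higher Hermite coefficients are not small. We remove the first five of them with a smooth function. Fix smooth compactly supported functions $\chi_0,\dots,\chi_5$, with $\chi_j$ of the parity of $j$, such that
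\[
\E\chi_j(Z)\He_{j'}(Z)=1_{j=j'}\qquad(0\le j,j'\le5).
\]
Polynomials of degree at most five times an even bump function will do, because the associated Gram matrix is invertible. Let $\chi=-\chi_2+3\chi_4$. This function is even and centered, and $\E\chi(Z)\He_j(Z)=\He_j(0)$ for $1\le j\le5$.

Since $\E w^\pm(Z)\He_j(Z)=\He_j(0)+O(\nu)$, we can write
\[
w^\pm=1+\chi+e^\pm+r^\pm ,
\]
where $e^\pm$ is a combination of $\chi_1,\dots,\chi_5$ with $\|e^\pm\|_\infty\le C\nu$, and $r^\pm/C$ is of class $(6,1/\nu)$. Define
\[
G=\frac1m\sum_i\chi(Z_i)\,a_ia_i^\top .
\]
Apply Prop.~\ref{prop:lpd} to $r^\pm/C$ with $P=p$, $\psi_2(t)=t_\pm$, and $\psi_1(t)=t$ or $\psi_1=1$. Bound the terms $e^\pm$ by Cauchy--Schwarz and the RIP. For all $u,v\in\U_s$, this gives $\|\Em(v)\|_1\le Cm$ and
\[
\big|\tfrac1m\scp{\Em(v)}{\Phi u}-\scp v{u+Gu}\big|\le C\ell^{10}p^{-3/2}+C\nu+1/L\le p^{-5/4}.
\]
So (H2) holds with $\tau=C\nu$.

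\myparagraph{E. The bias of the edges:}
The matrix $G$ is not small, because the selected rows are nearly orthogonal to $x$. The next result computes it on $S$, which is where the spectral gap enters.

\begin{Propn}\label{prop:G}
It is likely that (H3) holds and that
\begin{equation}\label{eq:GSS}
\Big\|G_{SS}+\frac1m\sum_iD_ixx^\top D_i\Big\|\le\frac1p .
\end{equation}
\end{Propn}

\begin{proof}
Let $f$ satisfy $\E f(Z)^2\le C$ and $\E f(Z)=\E Zf(Z)=0$. Its Hermite expansion gives $|\E f(Z_i)f(Z_{i'})|\le CR_{ii'}^2\le C\rho^2$ for $i\ne i'$. With \eqref{eq:corr}, for every $c\in\R^m$,
\begin{equation}\label{eq:second}
\E\Big\|\frac1m\sum_ic_if(Z_i)b_i\Big\|^2\le C\Big(\frac km+k\rho^3\Big)\frac{\|c\|^2}m\le p^{-10}\frac{\|c\|^2}m .
\end{equation}

\emph{Proof of (H3).} The function $\chi/C$ is of class $(2,1)$. So Prop.~\ref{prop:lpd} gives $|\scp v{Gu}|\le C\ell^{10}p^{-1/2}\le p^{-1/5}$.

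For the second bound, fix $v\in\U_s$ and write $(Gv)_S=\frac1m\sum_i\chi(Z_i)\scp{a_i}vb_i$. Let $I=\{i:|\scp{a_i}v|>p^{1/4}\}$, so that $|I|\le2m/\sqrt p$. Cutting $I$ into blocks of $\lfloor k/\ell^5\rfloor$ rows and using (S1) gives $\|B_I\|^2\le2k+4\ell^5|I|$. The sum over $I$ therefore has norm at most $C\|B_I\|/\sqrt m\le C\ell^{5/2}p^{-1/4}$.

The norm of the sum over $I^c$ has mean at most $Cp^{-5}$ by \eqref{eq:second}. As a function of $g$, its Lipschitz constant is at most $Cp^{1/4}\|B\|^2/(m\sqrt k)\le Cp^{1/4}/\sqrt k$. By (T3), it is at most $C\ell^{1/2}p^{-1/4}$, except with probability $n^{-10s}$. Take a union bound over a Euclidean $\frac12$-net of the unit ball of each support, with at most $(5n)^s$ points in all. By linearity in $v$,
\[
\sup_{v\in\U_s}\|(Gv)_S\|\le C\ell^{5/2}p^{-1/4}\le p^{-1/5}.
\]

\emph{Proof of \eqref{eq:GSS}.} Let $F(g)$ be the matrix inside the norm. Since $\E\chi(Z)=0$, we have $\|\E F\|\le\mu^4/k$. Put $\chi'_i=\chi'(Z_i)/\sigma_i$. For a unit vector $u\in\R^k$, the matrix whose $j$th column is $\sqrt k\,(\partial_jF)u$ equals
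\[
T(u)=\frac1m\sum_i\Big(\chi'_i\scp{b_i}u\,b_ib_i^\top+\scp{D_ix}uD_i+D_ixu^\top D_i\Big).
\]
In the notation of (T4), $\varsigma=\max_u\|T(u)\|_F/\sqrt k$. Regroup the terms as
\[
T(u)=\frac1m\sum_i\chi'_i\scp{b_i}u(b_ib_i^\top-D_i)+\diag\big(\scp{d_j}u\big)_{j\le k}+\frac1m\sum_iD_ixu^\top D_i,
\]
where $d_j=\frac1m\sum_ib_{ij}^2(\chi'_ib_i+D_ix)$. Applying (S2) to the first term gives
\begin{equation}\label{eq:var}
\varsigma\le Cp^{-5}+\max_j\|d_j\|+\mu^4\|x\|/\sqrt k .
\end{equation}

Let $f(t)=\chi'(t)+t$. It is odd, and $\E Zf(Z)=\E\chi(Z)\He_2(Z)+1=0$. Since $Z_i=\scp{b_i}x/\sigma_i$,
\[
d_j=\frac1m\sum_i\frac{b_{ij}^2}{\sigma_i}f(Z_i)b_i-\frac1m\sum_i\frac{b_{ij}^2}{\sigma_i^2}(b_ib_i^\top-D_i)x+\frac1m\sum_ib_{ij}^2(1-\sigma_i^{-2})D_ix .
\]
Each of the three terms has mean norm at most $Cp^{-5}$. For the first this is \eqref{eq:second}. For the second it follows from (S2) and the identity $\E\|Nx\|^2=\|N\|_F^2/k$, valid for any fixed matrix $N$. For the third it follows from \eqref{eq:corr}.

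By its definition, $d_j$ is a $C/\sqrt k$-Lipschitz function of $g$. Take $r=10\ell$. By (T3), $(\E\|d_j\|^r)^{1/r}\le Cp^{-5}$, and the maximum over $j$ costs a factor $k^{1/r}\le2$. So \eqref{eq:var} gives $(\E\varsigma^r)^{1/r}\le Cp^{-5}$. By (T4) and Markov's inequality, it is likely that $\|F\|\le C\sqrt\ell\,p^{-5}\le1/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The finitely many likely events above hold together with probability at least $1-1/n$. They give (H1), (H2) and (H3). To check (H4), let $u$ be supported in $S$ with $|\scp xu|\le\gamma\|u\|/4$. We have $\scp{D_ix}u=\scp xu+(\Xi\diag(x)u)_i$. So (S3) gives
\[
\frac1m\sum_i\scp{D_ix}u^2\le(1-\gamma/4)^2\|u\|^2 .
\]
By \eqref{eq:GSS},
\[
\scp u{u+Gu}\ge\big(1-(1-\gamma/4)^2-1/p\big)\|u\|^2\ge\tfrac\gamma4\|u\|^2 .
\]
Theorem~\ref{thm:det} now yields $d(\hat x,x)\le C\sqrt p\,\nu/\gamma\le Lk/m$.
\end{proof}

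\begin{Cor}[Partial DCT and Hadamard matrices]
There is an absolute constant $C_1$ such that the following holds for large $n$, with $L_1=(\log n)^{C_1}$. Let $L_1\le k\le m/L_1$. Let $\Phi$ consist of $m$ rows drawn without replacement from a Hadamard matrix, or from $\sqrt n$ times the orthonormal DCT-II matrix. With probability at least $1-n^{-7}$, the matrix $\Phi$ is such that $d(\hat x,x)\le L_1k/m$ for all but a fraction $1/n$ of the $k$-sparse unit vectors $x$.
\end{Cor}

\begin{proof}
Here $\mu\le\sqrt2$ and $\gamma\ge\frac12$. The required RIP follows from (T1) when $m\ge CL^2k\ell^4$.
\end{proof}

\section{Optimality and obstructions}\label{sec:opt}

\myparagraph{A. Optimality of the rate:}
The cell-counting argument of \cite{JLBB} also applies to generic signals.

\begin{Propn}\label{prop:lower}
Let $\max(2,\log m)\le k\le m$, and let $x$ be a generic $k$-sparse signal. For any $\Phi\in\R^{m\times n}$, any $\xi\in\R^m$, and any estimate $\hat x\ne0$ computed from $\sign(\Phi x+\xi)$ and $S$,
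\[
\mathbb P\big(d(\hat x,x)\le ck/m\big)\le2^{-k}
\]
for an absolute constant $c>0$.
\end{Propn}

\begin{proof}
Given $S$, the $m$ affine hyperplanes in $\R^k$ produce at most $(em/k)^k$ sign patterns. For each pattern, the directions within $r=ck/m$ of the estimate lie in a spherical cap of radius $2r$. This cap has normalized measure at most $(2r)^{k-1}$. So the probability is at most $(em/k)(2ec)^{k-1}\le e^{k+1}(2ec)^{k-1}$, which is at most $2^{-k}$ for small $c$.
\end{proof}

By conditioning, the same bound holds for random $\Phi$ and $\xi$ independent of $x$. Thus neither Gaussian measurements nor dithering can improve Theorem~\ref{thm:main} by more than a factor of order $L$.

\myparagraph{B. Impact of the spectral gap:}
Let $\Phi'$ be an $\frac m2\times\frac n2$ partial Hadamard matrix, and let $\Phi=\sqrt2\diag(\Phi',\Phi')$. This matrix has bounded entries, satisfies $\Phi\Phi^\top=n\Id$, and inherits the RIP of $\Phi'$. Its gap is $\gamma=0$.

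\begin{Propn}
For this matrix, a generic $k$-sparse signal with $k\ge C$, and any decoder, $d(\hat x,x)\ge c/\sqrt k$ with probability at least $1/2$, whatever $m$ is.
\end{Propn}

\begin{proof}
Write $x=(x^1,x^2)$ according to the two blocks, with $k_1$ and $k_2$ nonzero entries. With probability at least $3/4$, both numbers are at least $k/3$. Condition on such a support. The signs depend only on the directions of $x^1$ and $x^2$. These are independent of $\|x^1\|^2/\|x\|^2$, which has the law Beta$(k_1/2,k_2/2)$ and density at most $C\sqrt k$. An estimate with $d(\hat x,x)\le r$ determines this ratio within $2r$. This has conditional probability at most $Cr\sqrt k$.
\end{proof}

\myparagraph{C. Impact of the signal model:}
An exceptional set of signals cannot be avoided. For any matrix with entries $\pm1$, the signals $e_1\pm\frac12e_2$ give the same signs \cite{PV}. By continuity, so do all nearby $k$-sparse signals.

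Some lower bound on $k$ is also necessary. If the entries are $\pm1$, then $\Phi_S$ has at most $2^k$ distinct rows. Prop.~\ref{prop:lower}, applied to these rows for each $S$, gives an error floor $ck2^{-k}$. So $k$ must be at least of order $\log(m/L)$.

\myparagraph{D. Consistency alone is not enough:}
For Gaussian matrices, all vectors of sparsity $O(k)$ that are consistent with $y$ have nearly the same direction \cite{JLBB}. For Hadamard matrices this fails at \emph{every} signal.

Let $\Phi_{ij}=(-1)^{\omega_i\cdot j}$, with $\omega_i$ and $j$ binary vectors, and let $k\le n/2$. For a $k$-sparse unit vector $x$, let $x^j$ be the translate $x^j_t=x_{t+j}$. Then $\Phi x^j=\phi_j\odot\Phi x$. So the $2k$-sparse vector $x+\frac12x^j$ has the same signs as $x$. Since $\sum_j|\scp x{x^j}|\le\|x\|_1^2\le k$, some $j$ has $|\scp x{x^j}|\le\frac12$. For this $j$, $d(x+\frac12x^j,x)\ge c$.

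This is a discrete form of the classical ambiguity of zero crossings under multiplication by a positive function \cite{Lo}. The vector $\Phi x^j$ is small exactly where $\Phi x$ is small, so the edge measurements have no RIP of order $k$. This is why Theorem~\ref{thm:det} works at sparsity $k/p$ and uses PBP to locate most of the support.

\section{Conclusion}

For typical sparse signals, a fixed Fourier-type matrix followed by a comparator achieves the optimal one-bit error $k/m$, up to logarithmic factors. The randomness of the signal does the work that \cite{XSJ} assigns to the dithering. The decoder follows the route suggested there, a PBP initialization followed by consistency.

The result is asymptotic. The exponent $C_0$ given by our proof is very large, and the theorem does not cover small experiments such as the case $k=4$, $n=512$ of \cite{XSJ}. We have also assumed Gaussian amplitudes and noiseless signs. Reducing the logarithmic factors, allowing noise and other amplitude laws, and treating low-rank matrices remain open.

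\end{document}
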